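# The Expectile Periodogram Determines the Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of a time series is retained by its expectile periodogram (EP). Like the ordinary periodogram, the EP reports only a squared amplitude at each frequency. Nevertheless, we prove that for prime length $n\ge 11$, the ordinary periodogram and the EP at one further level determine almost every series up to cyclic shift and time reversal. All but finitely many levels have this property. The pair is therefore minimal sufficient for the family of all circularly stationary, reversible laws with a density. The result is sharp: none of the $n+1$ ordinates can be removed, and the statement fails for every composite $n\ge 10$. For arbitrary length, three levels suffice under an explicit condition on the residual signs, which white noise satisfies with probability tending to one.

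## 1 Introduction

The ordinary periodogram (PG) keeps the moduli of the Fourier coefficients of a time series and discards their phases. Nothing is lost for a zero-mean, circularly stationary Gaussian series, where the PG is sufficient. In other series the phases carry features such as bursts, asymmetry and changing volatility.

One way to recover such features is to change the loss in the trigonometric regression behind the PG. Quantile regression (Koenker and Bassett, 1978) gives the Laplace periodogram and the quantile periodogram (QP) of Li (2008, 2012); see also Dette et al. (2015) and Kley et al. (2016). Expectile regression (ER; Newey and Powell, 1987) gives the EP of Chen et al. (2024), which Chen and Song (2025) extended to the asymmetric Huber loss. Chen et al. (2024) argue that the EP is more informative than the PG, and that expectile residuals keep information which level crossings lose. They support this by simulations and by an earthquake classifier that uses 46 expectile levels, and they suggest that fewer levels might do. This raises two questions. What does the EP lose, and how many levels are needed to obtain all that it contains?

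These are questions of phase retrieval. The bispectrum determines a generic series up to cyclic shift, and its reflection-invariant version does so up to shift and reversal (Edidin and Katz, 2024). Both have order $n^2$ entries. Bendory et al. (2021) reduced the bispectrum to $n+1$ generic linear combinations. Dym and Gortler (2022) showed that $n+1$ independently drawn members of a family of invariants separate generic orbits, provided that the family is known to separate them. Fourier moduli also suffice when the series is multiplied by several known masks (Candès et al., 2013; Bandeira et al., 2014). None of these results applies to the EP. Its regression weights act as masks, but they are unobserved and depend on the series. They also change with the frequency, and a competing series has weights of its own. To our knowledge, no uniqueness theorem was available for any of the periodograms above.

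We show that a single additional level restores the phases when the length is prime, and that two additional levels do so for regular series of any length. The main step is to prove that a generic coincidence of two EPs is induced by a linear map. These linear maps are then classified. This plan parallels work on unlabeled distances (Boutin and Kemper, 2004; Gortler et al., 2019). We carry it out with a covering argument in the spirit of Fulton and Hansen (1979), together with the cyclotomic reduction used in proofs of Chebotarëv's theorem (Tao, 2005).

Section 2 gives the definitions. Section 3 states the theorems and their statistical consequences, and Section 4 concludes. The proofs of the theorems are in the appendix.

## 2 Expectile Periodogram and Sign Patterns

### 2.1 Ordinary Periodogram

Let $n\ge10$ and $m:=\lfloor n/2\rfloor$, and read time and frequency indices modulo $n$. Put $\omega_k:=2\pi k/n$, $\zeta:=\exp(2\pi i/n)$ and $e_j(t):=\zeta^{jt}$. Products of sequences are pointwise. We use the bilinear form $\langle u,v\rangle:=n^{-1}\sum_t u(t)v(t)$, with norm $\|\cdot\|$ on real sequences. For $y=\{y_t\}\in\mathbb R^n$, write
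$$\hat y(j):=\langle y,e_{-j}\rangle,\qquad \bar y:=\hat y(0),\qquad y^\circ:=y-\bar y .$$
For $0\le k\le m$, let $E_k$ be the real span of $\cos(\omega_kt)$ and $\sin(\omega_kt)$, and let $V_k:=E_0+E_k$. The orthogonal projections onto these spaces are $P_k$ and $\Pi_k$. Let $H$ be the space of zero-mean series.

The PG is $I_n(\omega_k):=n|\hat y(k)|^2$. It is unchanged by independent rotations of the planes $E_k$.

### 2.2 Expectile Periodogram

For $\alpha\in(0,1)$, let $\rho_\alpha(u):=u^2|\alpha-I(u<0)|$. The ER fit and the raw EP of Chen et al. (2024) are
$$f_k:=\arg\min_{f\in V_k}\sum_t\rho_\alpha(y_t-f(t)),\qquad \mathrm{EP}_n(\omega_k,\alpha):=n|\hat f_k(k)|^2. \tag{1}$$
The level $\alpha=1/2$ gives the PG. We study the statistic
$$T_\alpha(y):=\{I_n(\omega_k),\ \mathrm{EP}_n(\omega_k,\alpha):k=0,\dots,m\},$$
which has $n+1$ entries when $n$ is odd.

Let $\mathcal D_n$ be the group of the $2n$ maps $\{y_t\}\mapsto\{y_{a\pm t}\}$. These maps permute the observations and preserve each $E_k$, so they leave the EP unchanged at every level. We say that a statistic $T$ *determines* $y$ if every $y'\in\mathbb R^n$ with $T(y')=T(y)$ equals $gy$ for some $g\in\mathcal D_n$. This is the most that any number of levels can achieve.

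**Remark 1:** The competitor $y'$ is arbitrary, and "almost every" refers to Lebesgue measure. The EP is neither smoothed nor normalized, and the ordinates at frequency zero are kept.

### 2.3 Sign Patterns

Put $\epsilon:=2\alpha-1$, so that $\dot\rho_\alpha(u)=(1+\epsilon\operatorname{sgn}u)u$. A *sign pattern* of $y$ at frequency $k$ and level $\alpha$ is a sequence $s\in\{\pm1\}^n$ with $s\,(y-f_k)\ge0$. Let $S$ denote multiplication by $s$, and define
$$M:=\Pi_kS|_{V_k},\qquad N:=\Pi_kS(I-\Pi_k).$$
Since $S^2=I$, we have $NN^\top=I-M^2$ on $V_k$. The normal equation $\Pi_k(I+\epsilon S)(y-f_k)=0$ gives
$$f_k=\Pi_ky+\epsilon(I+\epsilon M)^{-1}Ny. \tag{2}$$
Hence $\mathrm{EP}_n(\omega_k,\alpha)$ is a fixed multiple of $\|L_{k,s}(\epsilon)y\|^2$, where
$$L_{k,s}(\epsilon):=P_k+\epsilon P_k(I+\epsilon M)^{-1}N. \tag{3}$$
The series with given patterns $(s_0,\dots,s_m)$ form a closed polyhedral cone, which we call a *cell*. The map $T_\alpha$ is continuous, and it is quadratic on each cell. It is semialgebraic in $(\alpha,y)$.

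## 3 Identifiability Analysis

### 3.1 Finite Sample Theory

**Theorem 1** (Two Levels). *Let $n\ge11$ be prime. There is a finite set $\mathcal A_n$ of algebraic numbers such that, for every $\alpha\in(0,1)\setminus\mathcal A_n$, the statistic $T_\alpha$ determines almost every $y\in\mathbb R^n$. Moreover, for almost every $y$ there is a constant $C=C(y,\alpha)$ such that*
$$\min_{g\in\mathcal D_n}\|y'-gy\|\le C\,\|T_\alpha(y')-T_\alpha(y)\|\qquad\text{for all }y'\in\mathbb R^n. \tag{4}$$

Theorem 1 applies with probability one to any series with a joint density. It needs no stationarity, mixing or moment condition. A transcendental level, such as $\alpha=e/3\approx0.906$, works for all primes $n\ge 11$ at once. The next theorem shows that every ordinate is needed, and that the length must be prime.

**Theorem 2** (Sharpness). *Let $n\ge10$ and $\alpha\ne1/2$.*

*(a) If $n$ is prime and any one entry of $T_\alpha$ is deleted, then almost no series is determined by the remaining entries.*

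*(b) If $n$ is composite, there is a nonempty open set of series each of which shares its value of $T_\alpha$ with a continuum of other series.*

### 3.2 Series of Arbitrary Length

The examples in Theorem 2(b) have periodic sign patterns. We exclude such degeneracies by a condition that can be checked from the residuals. Call $y$ *regular* at level $\alpha$ if, at every frequency $k=0,\dots,m$, it has a sign pattern $s$ satisfying the following conditions:

- **C1.** The numbers $|\hat s(1)|,\dots,|\hat s(m)|$ are nonzero and pairwise distinct.
- **C2.** $|\bar s|+2\max_{j\ne0}|\hat s(j)|<1$.

**Theorem 3** (Three Levels). *Let $\alpha_1,\alpha_2\in(0,1)$ be algebraically independent over $\mathbb Q$, as almost all pairs are.*

*(a) For every $n\ge10$, the pair $(T_{\alpha_1},T_{\alpha_2})$ determines almost every series that is regular at both levels.*

*(b) Let the $y_t$ be i.i.d. with finite variance and a Lipschitz density. Then, with probability tending to one as $n\to\infty$, the series is regular at both levels and hence is determined.*

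The competing series is not assumed to be regular.

**Remark 2:** Frequency zero is often discarded, which amounts to working in $H$. For prime $n$, two levels then determine almost no zero-mean series, whereas three levels still determine almost every regular one. See Appendices A.3 and A.4.

### 3.3 Properties of the Expectile Periodogram

Let $n$ and $\alpha$ be as in Theorem 1. Outside a null set, the orbit $\mathcal D_ny$ is a measurable function of $T_\alpha(y)$. This has two consequences.

First, consider all laws with a $\mathcal D_n$-invariant density, that is, all circularly stationary and reversible laws with a density. Under each of them, the conditional law of $y$ given $T_\alpha$ is uniform on the orbit. Hence $T_\alpha$ is sufficient. It is *minimal sufficient*, because a bounded, strictly increasing function of each of its entries occurs as a likelihood ratio within the family. One extra level thus extends the Gaussian sufficiency of the PG to a nonparametric family. In particular, when the class densities belong to this family, classification from $T_\alpha$ has the same Bayes risk as classification from the raw series.

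Second, let $y$ have any density and let $Z$ be a class label. Given $T_\alpha$, the series takes at most $2n$ values. The mutual information therefore satisfies
$$\mathcal I(Z;y)-\mathcal I(Z;T_\alpha)=\mathcal I(Z;y\mid T_\alpha)\le\log(2n).$$

### 3.4 Comparison with the Quantile Periodogram

Theorem 1 has no counterpart for the QP, even if all levels in $[\delta,1-\delta]$ are used, once $n>3+3/\delta$. This follows from the familiar robustness of quantile regression.

For $v\in V_k$ we have $\|v\|_\infty^2\le3\|v\|^2$, and hence $\sum_t|v(t)|\ge n\|v\|_\infty/3$. The quantile objective at $v$, minus its value at $0$, is thus at least
$$\{\delta(n/3-1)-1\}\|v\|_\infty-2\sum_{t\ne1}|y_t|.$$
So all minimizers lie in a bounded set that does not depend on $y_1$. For large $y_1$, the objective on this set depends on $y_1$ only through an additive constant. On an open set of series, the QP therefore does not depend on $y_1$ at all.

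## 4 Conclusion

We have shown that the EP loses only the origin and the direction of time. Two levels achieve this for almost every series of prime length, and three levels achieve it for almost every regular series of any length. In these cases the raw EP at all other levels is a function of those already computed.

Several questions remain. We have not identified the finite set $\mathcal A_n$, so a specified rational level such as $0.9$ is not covered. For composite lengths, regularity has been shown to be typical only for white noise. Finally, the constant in (4) is not uniform, and the proof gives no efficient reconstruction. Further levels may therefore still be useful in computation, particularly after smoothing.

## Appendix A

### A.1 Lemmas and Proofs

Call a sign sequence *admissible* if each sign occurs at least twice.

**Lemma 1** (Sign Patterns). *Let $k$ be coprime to $n$.*

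*(a) Every series has an admissible pattern at frequency $k$. If $y\notin V_k$, all its patterns there are admissible.*

*(b) Suppose that $s$ is admissible, $0\ne v\in V_k$ and $sv\in V_k$. Then one sign occurs exactly twice, and $v$ vanishes at those two times.*

*(c) If $n$ is prime, a rational sequence $u$ with $\hat u(j)=0$ for some $j\ne0$ is constant.*

**Proof.** (a) The weighted residual is orthogonal to $1$ and to $1-\cos\omega_k(t-t_0)$, which is positive for $t\ne t_0$. If the residual is nonpositive off some $t_0$, or nonnegative off some $t_0$, it must therefore vanish. When it vanishes, any sign sequence is a pattern.

(b) A nonzero element of $V_k$ has at most two zeros, because a line meets a circle at most twice. The product of $v$ with the indicator of the less frequent sign is $(v\pm sv)/2\in V_k$. It has at least five zeros, so it is zero. The claim follows.

(c) The minimal polynomial of $\zeta^{-j}$ is $1+z+\dots+z^{n-1}$. ∎

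**Lemma 2** (Linear Ambiguities). *Let $k$ be coprime to $n$. Let $s,s'$ be admissible, with $\hat s(j)\ne0$ for all $j\ne0$. Let $A$ be an orthogonal map of $H$ that preserves each $E_j$ and satisfies*
$$\|L_{k,s'}(\epsilon)Ay\|=\|L_{k,s}(\epsilon)y\|\qquad(y\in H,\ |\epsilon|<1). \tag{5}$$
*Then there are $g\in\mathcal D_n$ and $\tau=\pm1$ such that $s'=gs$, and the map $C:=\tau g^{-1}A$ has the following properties.*

*(a) $C$ fixes $s^\circ$ and is the identity on $E_k$.*

*(b) If $C$ is not the identity on $E_j$, then $E_j$ is a plane, $C$ is a reflection of it, and*
$$\hat s(j+k)\,\overline{\hat s(j)}=\overline{\hat s(j-k)}\,\hat s(j). \tag{6}$$

*(c) Suppose that $C=I$, and that $s,s'$ are patterns at frequency $k$ and a common level of series $y\notin V_k$ and $y'$ with $y'^\circ=Ay^\circ$. Then $\tau=1$.*

**Proof.** Extend $A$ by $A1=1$, and write $P:=P_k$. Let $\tilde M,\tilde N$ be formed from the symmetric involution $\tilde S:=A^{-1}S'A$. In (5), take $y=v+u$ with $v\in E_k$ and $u\perp V_k$. Comparing the cross terms and expanding in $\epsilon$ gives
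$$PM^rN=P\tilde M^r\tilde N\qquad(r\ge0). \tag{7}$$
Multiplication by $(PN)^\top=(P\tilde N)^\top$ yields $PM^r(I-M^2)P=P\tilde M^r(I-\tilde M^2)P$. So the eigenprojections of $M$ and $\tilde M$, compressed to $E_k$, agree at every point of $(-1,1)$. The remaining compressed mass $\Xi$, carried by the eigenvalues $\pm1$, is then also the same.

An eigenvector of $M$ with eigenvalue $\pm1$ satisfies $sv=\pm v$. By Lemma 1(b), this eigenvalue is simple and $\bar s=\pm(1-4/n)$. The same holds for $\tilde M$ and $s'$. Thus $\operatorname{tr}\Xi\le1$. Suppose that $\Xi\neq0$ were carried by opposite eigenvalues for $M$ and $\tilde M$. Since $\operatorname{tr}PMP=2\bar s$, we would have
$$4(1-4/n)=|\operatorname{tr}(PMP-P\tilde MP)|=2\operatorname{tr}\Xi\le2,$$
which is false for $n\ge10$. Hence $PM^rP=P\tilde M^rP$ for all $r$.

The case $r=1$ gives $\bar s=\bar s'$, that is, $\langle1,M1\rangle=\langle1,\tilde M1\rangle$. Put $b:=PM1=Ps\ne0$. Since $PM^2P=(PMP)^2+b\langle b,\cdot\rangle$, the case $r=2$ gives $P\tilde M1=\tau b$ with $\tau=\pm1$. Then (7) with $r=0,1$ gives $P\tilde N=PN$ and $\langle1,\tilde N\cdot\rangle=\tau\langle1,N\cdot\rangle$.

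Let $U$ equal $1$ on $E_0$ and $\tau$ on $H$. The identities just obtained say that $\Pi_k\tilde S=\Pi_kUSU$. Transposing, we find that $B:=AU$ satisfies
$$B1=1,\qquad B(sv)=s'\,Bv\quad(v\in V_k). \tag{8}$$

After applying a time reversal to $B$ and $s'$ if necessary, we may assume that $Be_k=ae_k$ with $|a|=1$. Take the $j$th Fourier coefficient of (8) for $v=1,e_k,e_{-k}$. For $j\ne0$ there is a number $a_j$ of modulus one such that
$$\big(\hat s'(j),\,a\hat s'(j-k),\,a^{-1}\hat s'(j+k)\big)=
\begin{cases}
a_j\big(\overline{\hat s(j)},\overline{\hat s(j+k)},\overline{\hat s(j-k)}\big),\\[2pt]
a_j\big(\hat s(j),\hat s(j-k),\hat s(j+k)\big).
\end{cases} \tag{9}$$
The first case occurs when $B$ reflects the plane of frequency $\pm j$. The second occurs otherwise, including when $j=n/2$.

Define $r_l:=\hat s'(lk)/\{a^l\hat s(lk)\}$ for $1\le l\le n-1$. These numbers have modulus one. At $j=k$, (9) gives $r_1=r_2=1$. For $2\le l\le n-2$, divide the second entry of (9) at $j=lk$ by the third. In both cases $r_{l-1}/r_{l+1}$ is positive, so it equals one. Thus all $r_l=1$. At $j=-k$, (9) gives $r_{n-1}=a^{-n}$, so $a^n=1$.

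There is therefore a cyclic shift $g$ with $ge_k=ae_k$, and it satisfies $s'=gs$. Now (8) and (9) hold for $g^{-1}B$ with $s'=s$ and $a=1$. This gives (a). In the second case of (9) we get $a_j=1$, and in the first we get (6). This gives (b).

For (c), formula (2) shows that the residuals satisfy $r'=\tau gr$. Hence $s'r'=\tau g(sr)$. Both $sr$ and $s'r'$ are nonnegative and $r\ne0$, so $\tau=1$. ∎

**Lemma 3** (Rigidity). *Let $\Psi,\Psi'$ be polynomial maps on $\mathbb C^d$ whose corresponding components are homogeneous of the same positive degree. Suppose that both vanish only at $0$, and that $d\Psi'$ is injective outside an algebraic set $Z'$ of codimension at least two. Then there is a finite set of linear maps $A$ with $\Psi'\circ A=\Psi$ such that, for $y$ outside a proper algebraic set, every solution of $\Psi'(y')=\Psi(y)$ is one of the points $Ay$.*

**Proof.** By homogeneity and compactness, $c|y|\le|y'|\le C|y|$ on the variety $\{\Psi'(y')=\Psi(y)\}$, for some $c,C>0$. Both of its projections to $\mathbb C^d$ are therefore proper. Their fibers are compact affine varieties, hence finite. Components of dimension below $d$ project into a proper algebraic set. It suffices to show that each irreducible component $\Gamma$ of dimension $d$ is the graph of a linear map.

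Let $Z$ be the set of $y$ for which $(y,y')\in\Gamma$ for some $y'\in Z'$. It is algebraic of codimension at least two. Near a point of $\Gamma$ with $y\notin Z$, the map $\Psi'$ has a holomorphic left inverse $\chi$. So $\Gamma$ is locally contained in the graph of $\chi\circ\Psi$. Since $\Gamma$ has pure dimension $d$, it locally equals that graph.

Over $\mathbb C^d\setminus Z$, the projection of $\Gamma$ is thus a proper local biholomorphism, hence a covering. The base is simply connected because $Z$ has complex codimension at least two. The covering therefore has a holomorphic section $y'=\phi(y)$. Since $|\phi(y)|\le C|y|$, the map $\phi$ extends across $Z$ and is linear by Liouville's theorem. Its graph is $\Gamma$, by irreducibility. ∎

To apply Lemma 3, fix sign sequences $s_0,\dots,s_m$. For $y\in H$ and $1\le k\le m$, define
$$h_0(y):=\frac{\langle s_0,y\rangle}{1+\epsilon\bar s_0},\qquad p_k(y):=\|P_ky\|^2,\qquad h_k(y):=\frac{\|L_{k,s_k}(\epsilon)y\|^2-p_k(y)}{2\epsilon}.$$
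Regard these as polynomials in independent complex variables $u_j:=\hat y(j)$, $j\ne0$, and put
$$\Psi:=(h_0,p_1,\dots,p_m,h_1,\dots,h_m).$$
The coefficients are rational functions of $\epsilon$ over $\overline{\mathbb Q}$, with no pole at $0$. Write $y^{(k)}:=P_ky$. At $\epsilon=0$ we have
$$h_0=\sum_{j\ge1}\langle s_0,y^{(j)}\rangle,\qquad h_k=\sum_{j\ge1,\ j\ne k}\langle y^{(k)},s_ky^{(j)}\rangle. \tag{10}$$

**Lemma 4** (Prime Length). *Let $n\ge11$ be prime and $\epsilon$ transcendental. Let $s_0$ be nonconstant and $s_1,\dots,s_m$ admissible. Then:*

*(a) $\Psi$ vanishes only at $0\in\mathbb C^{2m}$;*

*(b) the Jacobian determinant of $(p_1,\dots,p_m,h_1,\dots,h_m)$ is not identically zero;*

*(c) $d\Psi$ is injective outside an algebraic set of codimension at least two.*

**Proof.** It suffices to prove the three statements at $\epsilon=0$. This is clear for (b). The zero set in (a) and the degeneracy locus in (c) are cut out by homogeneous polynomials. Their dimensions are therefore upper semicontinuous in $\epsilon$, and can exceed their values at $0$ only at finitely many algebraic $\epsilon$.

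Let $\epsilon=0$. Extend the $n$-adic absolute value from $\mathbb Q$ to $\mathbb C$, and write $\equiv$ for equality in the residue field, which has characteristic $n$. Then $\zeta\equiv1$. Hence, for every $j$,
$$n\hat s_k(j)\equiv c_k:=\sum_ts_k(t).$$
The integer $c_k$ is odd and $|c_k|<n$, so $c_k\not\equiv0$. Put
$$x_k:=u_k+u_{-k},\qquad \xi_k:=u_k-u_{-k},\qquad X:=x_1+\dots+x_m .$$
By (10),
$$nh_0\equiv c_0X,\qquad nh_k\equiv c_kx_k(X-x_k),\qquad p_k=2u_ku_{-k}. \tag{11}$$
Up to nonzero factors, the reduced system is the same for all sign patterns.

(a) Scale a nonzero root of $\Psi$ so that its largest coordinate has absolute value one. By (11), $X\equiv0$. It follows that every $x_k\equiv0$, and then that every $u_{\pm k}\equiv0$. This is a contradiction.

(b) After the $h_k$ are multiplied by $n$, the Jacobian determinant reduces to a nonzero multiple of
$$\prod_j\xi_j\cdot\det\big[x_k+\delta_{kj}(X-2x_k)\big]_{k,j}.$$
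At $x_1=\dots=x_m=1$, the last determinant is $(2m-2)(m-2)^{m-1}\not\equiv0$.

(c) Let $\partial_j:=u_j\,\partial/\partial u_j-u_{-j}\,\partial/\partial u_{-j}$. The set where some $y^{(j)}$ vanishes has codimension two. Outside it, $\partial_1,\dots,\partial_m$ form a basis of the common kernel of the $dp_k$. Consider the $(m+1)\times m$ matrix $[\,n\,\partial_jh_l\,]$, with rows $l=0,\dots,m$. For $1\le k\le m$, let $\Delta_k$ be its minor without row $k$. It suffices to show that $\Delta_1,\dots,\Delta_m$ have no common factor.

Using (11) and subtracting multiples of row $0$, we get
$$\Delta_k\equiv\text{const}\cdot\prod_j\xi_j\prod_{j\ne k}(X-2x_j),\qquad \text{const}\not\equiv0. \tag{12}$$
Suppose that $G$ is an irreducible common factor. It is homogeneous. Scale it so that its largest coefficient has absolute value one. By Gauss's lemma, its reduction divides (12) for every $k$. The forms $X-2x_j$ are pairwise nonproportional. Hence $G$ reduces to a nonzero multiple of $\prod_{j\in K}\xi_j$, where $|K|=\deg G\ge1$.

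Let $\operatorname{ord}_j$ denote the lowest degree of a polynomial in the block $(u_j,u_{-j})$. It is additive over products and cannot decrease under reduction. Column $j$ shows that $\operatorname{ord}_j\Delta_k\ge1$, while (12) has order exactly one. So reduction preserves $\operatorname{ord}_j$ for $\Delta_k$, and therefore for each of its factors. Thus $\operatorname{ord}_jG=1$ for all $j\in K$. Since $\deg G=|K|$, the polynomial $G$ is multilinear in the blocks of $K$ and involves no other block.

In particular, $G$ is homogeneous in block $k$, so it divides the part of $\Delta_k$ of degree $m$ in that block. Every entry in the rows $l\ne k$ has degree at most one in block $k$. This part is therefore found by replacing $h_0$ with $\langle s_0,y^{(k)}\rangle$ and $h_l$ with $\langle y^{(l)},s_ly^{(k)}\rangle$. Writing $\dot y^{(j)}:=u_je_j-u_{-j}e_{-j}$, we obtain
$$\pm n^m\,\langle s_0,\dot y^{(k)}\rangle\prod_{l\ge1,\ l\ne k}\langle\dot y^{(l)},s_ly^{(k)}\rangle. \tag{13}$$
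This is nonzero by Lemma 1(c). For every $k$, the polynomial $G$ divides one factor of (13). Hence $|K|\le2$, and $|K|=2$ would force every $k$ to lie in $K$. So $K=\{l\}$ for some $l$, and $G$ is a linear form in $y^{(l)}$ that divides $\langle\dot y^{(l)},s_ly^{(k)}\rangle$ for all $k\ne l$.

Take a nonzero root $y^{(l)}$ of $G$. The real or imaginary part of $\dot y^{(l)}$ is then a nonzero $v\in E_l$ with $s_lv\in V_l$. By Lemma 1(b), $v$ vanishes at two times. But the two zeros of a pure sinusoid are antipodal on the circle, and no two $n$th roots of unity are antipodal when $n$ is odd. This contradiction proves (c). ∎

### A.2 Proof of Theorem 1

First let $\alpha$ be transcendental. Every series has a system of patterns as in Lemma 4. There are finitely many systems, so we may fix those of $y$ and $y'$ and discard a null set of $y$ for each choice. Primes mark the objects belonging to $y'$. Assume that $y$ lies in no $V_k$ and that $T_\alpha(y')=T_\alpha(y)$.

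*Step 1: the means.* For $k\ge1$ we have $p_k(y'^\circ)=p_k(y^\circ)$ and $h'_k(y'^\circ)=h_k(y^\circ)$. By Lemma 4(b), applied to both systems, these equations have finitely many solutions $y'^\circ$ for almost every $y^\circ$.

By (2), $f_0=\bar y+\epsilon h_0(y^\circ)$. The ordinates at frequency zero therefore give signs $\sigma_1,\sigma_2$ with
$$\bar y'=\sigma_1\bar y,\qquad \bar y'+\epsilon h_0'(y'^\circ)=\sigma_2\{\bar y+\epsilon h_0(y^\circ)\}.$$
If $\sigma_1\ne\sigma_2$, then $\bar y$ takes one of finitely many values given $y^\circ$. We discard this null set. Otherwise $h_0'(y'^\circ)=\sigma_2h_0(y^\circ)$. The normal equation gives $h_0(y^\circ)=n^{-1}\sum_t|y_t-f_0|>0$, and likewise $h_0'(y'^\circ)\ge0$. Hence $\sigma_1=\sigma_2=1$, so that
$$\bar y'=\bar y,\qquad\Psi'(y'^\circ)=\Psi(y^\circ).$$

*Step 2: linearity.* By Lemmas 3 and 4, outside a null set we have $y'^\circ=Ay^\circ$, where $A$ is one of finitely many linear maps with $\Psi'\circ A=\Psi$. A nonreal $A$ takes real values only on a proper subspace of $H$, so we may assume that $A$ is real. Since $p_k\circ A=p_k$ for all $k$, the map $A$ is orthogonal and preserves each $E_k$.

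The identity $h_0'\circ A=h_0$ reads
$$\frac{As_0^\circ}{1+\epsilon\bar s_0}=\frac{s_0'^\circ}{1+\epsilon\bar s_0'}.$$
Taking norms shows that $(1+\epsilon\bar s_0')/(1+\epsilon\bar s_0)$ is algebraic. As $\epsilon$ is transcendental, $\bar s_0'=\bar s_0$. Thus $A$ sends $P_ks_0$, which is nonzero by Lemma 1(c), to $P_ks_0'$. Only two orthogonal maps of a plane do this, and both have algebraic entries.

So $A$ is algebraic, and the identities $h_k'\circ A=h_k$ hold for all $\epsilon$. Lemma 2 therefore applies at every $k\ge1$. Denote what it provides by $g_k$, $\tau_k$ and $C_k$.

*Step 3: orientation.* Each element of $\mathcal D_n$ has the same determinant on all the planes $E_j$. By Lemma 2(b), $A=\tau_kg_k$ on every plane where its determinant equals that on $E_k$. We claim that only one determinant occurs.

Suppose instead that the determinants split $\{1,\dots,m\}$ into nonempty sets $J$ and $J'$, with $|J'|\ge m/2$. Take $k\in J$ and $k'\in J'$, and write $s:=s_k$. On the planes of $J'$ we have $C_k=\pm R$, where $R:=g_k^{-1}g_{k'}$ is a reversal. Since $n$ is odd, $R$ fixes a time point. We take this point as the origin, which does not affect (6).

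The map $C_k$ fixes $P_{k'}s$, so $s\mp Rs$ is constant by Lemma 1(c). If $s+Rs$ were constant, it would equal $2s(0)$, and $s$ would be constant. So $s-Rs$ is constant, and it vanishes at $0$. Thus $s$ is even and $\hat s$ is real. Now (6) gives
$$\hat s(j+k)=\hat s(j-k)\qquad(j\in\pm J').$$
Put $\lambda:=(j+k)/(j-k)$ modulo $n$. The zero-mean sequence $s(\lambda^{-1}t)-s(t)$ has a vanishing Fourier coefficient at $j-k$. By Lemma 1(c), it is zero.

Distinct $j$ give distinct $\lambda\ne1$. So the multipliers that preserve $s$ form a subgroup of $(\mathbb Z/n\mathbb Z)^\times$ with at least $2|J'|+1>m$ elements. The whole group has order $2m$, so the subgroup is all of it. Then $s$ is constant off the origin, which contradicts admissibility. This proves the claim.

Consequently $C_1=I$, and Lemma 2(c) gives $y'^\circ=g_1y^\circ$. By Step 1, $y'=g_1y$.

*Step 4: the remaining levels.* By the Tarski–Seidenberg theorem, the pairs $(\alpha,y)$ for which $T_\alpha$ does not determine $y$ form a semialgebraic set. The set $\mathcal A_n$ of levels whose slice has nonempty interior is also semialgebraic. It contains no transcendental number, so it is finite. Every other slice is semialgebraic with empty interior, hence null.

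*Step 5: stability.* Let $\alpha\notin\mathcal A_n$. On each full-dimensional cell, $dT_\alpha$ has rank $n$ almost everywhere. Otherwise the constant rank theorem would give an open set of undetermined series. So for almost every $y$, (4) holds for $y'$ near $\mathcal D_ny$. It holds for large $y'$, because $\|T_\alpha(y')\|\ge c\|y'\|^2$ by Parseval's identity. On the remaining compact set, $\|T_\alpha(y')-T_\alpha(y)\|$ has a positive minimum. This proves Theorem 1. ∎

### A.3 Proof of Theorem 2

(a) Let $\Phi:\mathbb R^n\to\mathbb R^n$ consist of the remaining entries, and let $k$ be the frequency of the deleted one. If $\Phi(y)=0$, then $y\in E_k$. In that case $f_k=y$ at both levels, and the remaining ordinate at $k$ gives $y=0$. By homogeneity, $\Phi$ is proper.

Let $W$ be the set of series fixed by some nontrivial element of $\mathcal D_n$. Its dimension is $m+1\le n-2$. So $Y:=\mathbb R^n\setminus\Phi(W)$ is open and connected, and $\Phi$ induces a proper continuous map of $n$-manifolds
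$$\Phi^{-1}(Y)/\mathcal D_n\longrightarrow Y.$$
This map is not onto, because ordinates are nonnegative. Its degree modulo two is therefore zero.

Now exclude the null set of values taken on cell boundaries or at critical points. The fiber over any other point of $Y$ consists of an even number of orbits. On a cell where $\det d\Phi$ is not identically zero, almost every $y$ maps to such a point, so its fiber contains a second orbit. On any other full-dimensional cell, almost every $y$ lies on a curve along which $\Phi$ is constant. This proves (a). The same argument on $H$, with the $2m$ ordinates at nonzero frequencies, proves the first claim of Remark 2.

(b) Write $n=p\ell$, where $p$ is the least prime factor of $n$. Since $n\ge10$, we have $\ell\ge5$. Let $y^*$ be a generic series of period $p$. By uniqueness of the minimizer, all its fits have period $p$. In particular $f_k=f_0$ when $\ell\nmid k$.

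No residual of $y^*$ has a zero entry, except at the single frequency $k=\ell$ when $p\le3$. Indeed, a weighted least squares residual vanishes identically at a point only if the indicator of that point lies in the regression space. On one period this is impossible for the constants, and by counting zeros it is impossible for $V_k$ when $p\ge5$.

Near $y^*$, all patterns but at most one are therefore fixed and have period $p$. Let $U_\theta$ multiply $\hat y(j)$ by $e^{\pm i\theta_1}$ when $j\equiv\pm1\pmod\ell$, and by $e^{\pm i\theta_2}$ when $j\equiv\pm2\pmod\ell$. This orthogonal map commutes with every $P_k$. It also commutes with multiplication by any sequence of period $p$, which shifts frequencies by multiples of $\ell$.

By (3), all entries of $T_\alpha(U_\theta y)$ but at most one are constant for small $\theta\in\mathbb R^2$. Hence $dT_\alpha$ has rank below $n$ almost everywhere near $y^*$. The constant rank theorem proves (b). ∎

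### A.4 Proof of Theorem 3

**Part (a).** Let $y$ be regular at both levels, with coordinates algebraically independent over $\mathbb Q(\alpha_1,\alpha_2)$. The second requirement excludes only a null set. Let $y'$ have the same three periodograms.

*Step 1: an identity in the level.* Use the patterns of $y$ at $\alpha_1$. Consider the determinant of $[\partial_jh_l]$ with columns $1\le j<n/2$ and rows $l=0$ and $1<l<n/2$. As in (13), at $\epsilon=0$ its part of highest degree in $y^{(1)}$ is
$$\pm\langle s_0,\dot y^{(1)}\rangle\prod_{1<l<n/2}\langle\dot y^{(l)},s_ly^{(1)}\rangle .$$
This is nonzero by (C1). So the quadratic map that gives $T_{\alpha_1}(y)$ has generic rank $n$.

The field $\overline{\mathbb Q}(\alpha_1,T_{\alpha_1}(y))$ thus has transcendence degree $n$ over $\overline{\mathbb Q}(\alpha_1)$. It lies in both $\overline{\mathbb Q}(\alpha_1,y)$ and $\overline{\mathbb Q}(\alpha_1,y')$. Hence $y'$ is algebraic over $\mathbb Q(\alpha_1,y)$, and $\alpha_2$ is transcendental over $\mathbb Q(y,y')$.

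Let $s,s'$ be patterns of $y,y'$ at frequency $k$ and level $\alpha_2$. Choose $s$ to satisfy (C1) and (C2), and choose $s'$ admissible when $k=1$. Equality of the EPs at $\alpha_2$ now implies
$$\|L_{k,s}(\epsilon)y\|^2=\|L_{k,s'}(\epsilon)y'\|^2\quad\text{as rational functions of }\epsilon. \tag{14}$$

*Step 2: the poles.* Let $\mathcal L$ be the span of the numbers $y'_t$ over the real algebraic numbers. We show that all $y_t$ lie in $\mathcal L$.

Let $0<k<n/2$ with $3k\ne n$. In the basis $e_{-k},1,e_k$, the Hermitian matrix $M$ has constant diagonal $\bar s$. Its off-diagonal moduli are $|\hat s(k)|$ and $|\hat s(2k)|$. A repeated eigenvalue $\mu$ would make $M-\mu I$ of rank at most one, and these moduli would be equal. By (C1), the eigenvalues $\mu_1,\mu_2,\mu_3$ are therefore distinct. By (C2), they lie in $(-1,1)$.

Let $v_1,v_2,v_3$ be real unit eigenvectors. Put $\gamma_a:=P_kv_a$ and $\ell_a:=\langle v_a,Ny\rangle$. We have $\gamma_a\ne0$, because $\hat s(k)\ne0$ prevents $1$ from being an eigenvector. We have $\ell_a\ne0$, because $\|N^\top v_a\|^2=1-\mu_a^2>0$ and $y$ is generic. With $w:=-1/\epsilon$,
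$$L_{k,s}(\epsilon)y=P_ky+\sum_{a=1}^3\frac{\ell_a\gamma_a}{\mu_a-w}.$$
The left side of (14) thus has three double poles, so $M'$ has the same three eigenvalues. Equating the coefficients of the double poles gives $\ell_a'=\kappa_a\ell_a$, with $\kappa_a$ real, algebraic and nonzero. Equating those of the simple poles and dividing by $2\ell_a$ gives
$$\Big\langle\gamma_a,\ P_ky+\sum_{b\ne a}\frac{\ell_b\gamma_b}{\mu_b-\mu_a}\Big\rangle=\kappa_a\Big\langle\gamma'_a,\ P_ky'+\sum_{b\ne a}\frac{\ell'_b\gamma'_b}{\mu_b-\mu_a}\Big\rangle .$$
The $\gamma_a$ span $E_k$. Hence both $Ny$ and $P_ky$ have entries in $\mathcal L$.

For $k=0$ and $k=n/2$, the PG gives $P_ky=\pm P_ky'$. It remains to treat $j=n/3$. For this, use the pattern $s$ at frequency $1$. The vector $P_1Ny=\sum_{l\ge2}P_1SP_ly$ has entries in $\mathcal L$, and so do all its terms with $l\ne j$. The map $P_1SP_j:E_j\to E_1$ has determinant
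$$\pm\{|\hat s(j-1)|^2-|\hat s(j+1)|^2\}\ne0.$$
So $P_jy$ also has entries in $\mathcal L$.

*Step 3: conclusion.* The $y_t$ lie in $\mathcal L$ and are linearly independent over $\overline{\mathbb Q}$. Hence $y'=Ay$ for an invertible real algebraic matrix $A$. Since $y$ is generic, equality of the PGs and (14) hold identically in $y$. So $A$ is orthogonal and preserves each $E_j$, and Lemma 2 applies with $k=1$.

Relation (6) would give $|\hat s(j+1)|=|\hat s(j-1)|$ for some $2\le j<n/2$, contrary to (C1). Hence $C=I$, and Lemma 2(c) gives $y'=gy+c$ for a constant $c$. The ordinates at frequency zero give $(\bar y+c)^2=\bar y^2$ and $(f_0+c)^2=f_0^2$. Since $f_0\ne\bar y$, we get $c=0$. This proves (a).

For the second claim of Remark 2, work in $H$ and use Lemma 4(b) for the rank in Step 1. Frequency zero is then not needed.

**Part (b).** Fix a level $\alpha$. Let $\mu$ be the population expectile and $\phi$ the density. Put $\psi(t):=\dot\rho_\alpha(y_t-\mu)$ and $s_*:=\operatorname{sgn}(y-\mu)$. Note that $0<\Pr(y_t<\mu)<1$.

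*Step 1: reduction to independent signs.* Strong convexity gives $(1-|\epsilon|)\|f_k-\mu\|\le\|\Pi_k\psi\|$. Symmetrization and Hoeffding's inequality give $\max_k|\hat\psi(k)|=O_P(\sqrt{\log n/n})$. So, with probability tending to one, $\|f_k-\mu\|_\infty\le n^{-1/3}$ for all $k$. All patterns then agree with $s_*$ outside a common set of $o_P(n)$ times. Since $\max_{j\neq 0}|\hat s_*(j)|=o_P(1)$ and $\bar s_*$ converges to a point of $(-1,1)$, this gives (C2).

For each $k$, take an $n^{-2}$-net of $\{v\in V_k:\|v-\mu\|_\infty\le n^{-1/3}\}$ in the supremum norm. The union $\mathcal N$ of these nets has $O(n^6)$ points. The probability that some $v\in\mathcal N$ has $|y_t-v(t)|\le n^{-2}$ at seven times is $O(n^6\cdot n^{-7})$.

With probability tending to one, every pattern is therefore obtained from some $\operatorname{sgn}(y-v)$, $v\in\mathcal N$, by flipping at most six entries. This describes a family of $O(n^{12})$ random sequences. Each has independent entries, with probabilities bounded away from $0$ and $1$.

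*Step 2: frequencies of large order.* Let $s$ belong to this family. Let $d\ne d'$ lie in $\{1,\dots,m\}$, and let $\zeta^d$ and $\zeta^{d'}$ have orders $q$ and $q'$. We claim that there is an absolute constant $q_0$ such that, uniformly for $q\ge q_0$,
$$\Pr\{\hat s(d)=0\}=O(n^{-15}),\qquad \Pr\{|\hat s(d)|=|\hat s(d')|\}=O(n^{-15})\ \text{ if }q'\le q. \tag{15}$$

Split time into two intervals $I_1,I_2$, each of length at least $m$. Put $r:=\lfloor\varphi(q)/8\rfloor$, where $\varphi$ is Euler's function. Let $c$ be a sequence of period at most $q^2$ that takes $r$ rationally independent values on $I\in\{I_1,I_2\}$. Let $x(t)$ be independent integer variables with atoms at most $1-\delta$, for a fixed $\delta>0$.

Condition on the variables outside the $r$ corresponding residue classes. The equation $\sum_{t\in I}x(t)c(t)=z$ then prescribes the sum of $x$ over each of these classes. The Kolmogorov–Rogozin inequality bounds the atoms of a sum of $\nu$ such variables by $C\nu^{-1/2}$. Hence
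$$\sup_z\Pr\Big\{\sum_{t\in I}x(t)c(t)=z\Big\}\le\min\{1-\delta,\ Cqn^{-1/2}\}^{\,r}=O(n^{-60}). \tag{16}$$
The last bound holds for $q_0$ large: use $\varphi(q)\ge\sqrt{q/2}$, and treat $q\le n^{1/4}$ and $q>n^{1/4}$ separately. Taking $c=e_{-d}$ proves the first part of (15).

For the second part we decouple as in Costello et al. (2006). Let $x$ and $x'$ be the restrictions to $I_1$ and $I_2$ of the difference of two independent copies of $s$. Two applications of the Cauchy–Schwarz inequality give
$$\Pr\{|\hat s(d)|=|\hat s(d')|\}^4\le\Pr\Big\{\sum_{t\in I_2}x'(t)c(t)=0\Big\},\qquad c:=\operatorname{Re}\{\hat x(d)e_d-\hat x(d')e_{d'}\}.$$
By (16), $\hat x(d)\ne0$ except with probability $O(n^{-60})$. Condition on such an $x$.

The Galois conjugate of $c$ under $\zeta\mapsto\zeta^u$ involves at most four characters, and $e_{ud}$ is among them. As $u$ varies, $ud$ takes $\varphi(q)$ values. We can therefore choose $r$ conjugates in turn, each involving a character absent from the earlier ones. They are linearly independent. They involve at most $4r\le m$ characters in all, so by Vandermonde's determinant they remain independent on $I_2$.

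Conjugation preserves rational relations among the values of $c$. Hence $c$ takes $r$ rationally independent values on $I_2$. Its period is at most $q^2$, so (16) completes the proof of (15).

A union bound over the $O(n^{14})$ triples $(s,d,d')$ now verifies all parts of (C1) that involve a frequency of order at least $q_0$.

*Step 3: frequencies of small order.* Only boundedly many $d\ne0$ have order below $q_0$. For $v\in\mathcal N$, the sum
$$\sum_t\{\operatorname{sgn}(y_t-v(t))-s_*(t)\}\zeta^{-dt}$$
has mean $-2\phi(\mu)n\hat v(d)+O(n^{1/3})$ and variance $O(n^{2/3})$. Bernstein's inequality and a union bound over $\mathcal N$ give, uniformly in $k$,
$$\hat s_k(d)=\hat s_*(d)-2\phi(\mu)\hat f_k(d)+o_P(n^{-1/2}).$$

Here $\hat f_k(d)=0$ unless $k=d$. For $k=d$, the normal equation reads $\Pi_d\psi=\Pi_d\{w\,(f_d-\mu)\}$, where $w$ is a bounded difference quotient of $\dot\rho_\alpha$. It equals $1+\epsilon s_*$ outside $o_P(n)$ times. Hence
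$$\hat f_d(d)=\eta\,\hat\psi(d)+o_P(n^{-1/2}),\qquad \eta:=1/\mathrm E\{1+\epsilon s_*(1)\}.$$

Up to $o_P(n^{-1/2})$, the number $\hat s_k(d)$ is thus a Fourier coefficient of $s_*$ or of $s_*-2\phi(\mu)\eta\psi$. Both sequences are i.i.d. with finite positive variance. After multiplication by $\sqrt n$, their coefficients at distinct frequencies converge jointly to independent nondegenerate Gaussian variables. The moduli of these limits are almost surely nonzero and distinct.

This gives the remaining parts of (C1) with probability tending to one, and Theorem 3 is proved. ∎
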